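# A short proof of the penalization theorem for Brezis pseudomonotone quasi equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini showed that a quasi equilibrium problem in a reflexive Banach space can be solved as a weak limit of penalized and regularized equilibrium problems. They assume that the bifunction is Brezis pseudomonotone, and convex and Lipschitz in its second variable. They also impose convexity and weak semicontinuity conditions on the penalty and the constraint map, and a weak coercivity condition. We give a short proof of their full theorem directly from the Knaster–Kuratowski–Mazurkiewicz lemma and the Eberlein–Šmulian theorem. No existence theorem for equilibrium problems is quoted. Solvability of the approximating problems needs one truncation, and convergence is read off from one inequality.

**Key words**: quasi equilibrium problem; Brezis pseudomonotonicity; regularized penalty method; KKM lemma; coercivity conditions.

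**MSC**: Primary: 49J53 Secondary: 49J40; 47H05

## 1 Introduction

Let $C$ be a nonempty set and $f:C\times C\to\mathbb R$ a bifunction. A solution of the *equilibrium problem* (EP) is a point $\overline x\in C$ such that $f(\overline x,\cdot)$ is nonnegative on $C$. The basic existence theorems for (EP) are those of Fan [10] and of Brezis, Nirenberg and Stampacchia [7], and many problems that take this form are described in [5]. In the *quasi equilibrium problem* the admissible points move with the unknown, according to a map $\Phi:C\rightrightarrows C$. One looks for $\overline x\in C$ with

$$\overline x\in\Phi(\overline x)\qquad\text{and}\qquad f(\overline x,y)\ge 0,\quad\forall y\in\Phi(\overline x).\tag{QEP}$$

Existence for (QEP) is often obtained from fixed point theorems for set-valued maps (see, for instance, [2]). Another possibility is to penalize the moving constraint. Konnov [13] did this in finite dimension, adding a regularizing term to handle unbounded sets. Kanzow and Steck ([11], Theorem 4.4) used a distance penalty for quasi variational inequalities with a bounded pseudomonotone operator on a weakly compact set. The main result of Bianchi, Kassay and Pini ([3], Theorem 4) carries Konnov's method to Brezis pseudomonotone bifunctions in reflexive Banach spaces. It is restated below, with all its assumptions, as Theorem 3.

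The proof in [3], which is the only one we know, has several layers. It quotes the theorem of [7] and a sum rule for pseudomonotone bifunctions from [9]. It derives an existence theorem under weak coercivity by a case analysis over a family of truncated problems, and transfers that theorem to sums. It ends with three successive limit computations. We shorten this as follows.

- On a weakly compact set, we solve finitely many of the inequalities at a time and pass to the limit in just two of them. This replaces both the theorem of [7] and the sum rule.
- After regularization, the coercivity condition gives a *strict* inequality. In [3] this is used only to bound solutions already known to exist. Used at the outset, it shows that one truncation suffices, so the theorem on weakly coercive problems and its case analysis are not needed.
- We keep the penalty term in the estimate for the approximate solutions. The resulting inequality (4) replaces all three limit computations.

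The ingredients are classical, and our contribution is the shorter route through them. Intersecting weak closures of sets of approximate solutions is a standard device for the pseudomonotone operators introduced in [6] and for their bifunction analogues (see [1], [7], [8]). Its sequential form in Banach spaces is pointed out in [11], Section 4, and [4], Remark 2.12. That pseudomonotonicity needs only two test points is visible in [11], Corollary 4.2, and [3], Proposition 2. The convexity argument that removes the truncation is standard, and the test points used for (4) are those of [3] and [11].

Section 2 contains the definitions and the two classical theorems that we use. Section 3 treats a sum of two bifunctions on a weakly compact set. Section 4 proves the penalization theorem and records some by-products of the proof.

## 2 Preliminaries on B-pseudomonotonicity and weak compactness

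Throughout, $X$ is a real Banach space and $C\subseteq X$ is nonempty, closed and convex. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{co}A$ for the convex hull of $A$. A *weak limit point* of a sequence is the weak limit of one of its subsequences.

**Definition 1.** We call $f:C\times C\to\mathbb R$ *Brezis pseudomonotone* (B-pseudomonotone) if, whenever $x_n\rightharpoonup x$ in $C$,

$$\liminf_{n\to\infty}f(x_n,x)\ge0\quad\Longrightarrow\quad f(x,y)\ge\limsup_{n\to\infty}f(x_n,y),\quad\forall y\in C.$$

**Definition 2.** A map $\Phi:C\rightrightarrows C$ with nonempty values is *weakly lower semicontinuous* if, whenever $x_n\rightharpoonup x$ in $C$ and $y\in\Phi(x)$, there are $y_n\in\Phi(x_n)$ with $y_n\to y$.

In [3] the points $y_n$ are required only along a subsequence. The two formulations are equivalent: applying that requirement to every subsequence of $\{x_n\}$ gives $\operatorname{dist}(y,\Phi(x_n))\to0$.

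**Theorem 1.** (Knaster–Kuratowski–Mazurkiewicz [12]) Let $A\subset X$ be finite and nonempty, and let $M_a$, $a\in A$, be closed subsets of $\operatorname{co}A$. If $\operatorname{co}B\subseteq\bigcup_{a\in B}M_a$ for every nonempty $B\subseteq A$, then $\bigcap_{a\in A}M_a\ne\emptyset$.

This is the usual statement on a simplex, applied to the preimages of the sets $M_a$ under the map $(\lambda_a)\mapsto\sum_a\lambda_a a$.

**Theorem 2.** (Eberlein–Šmulian, Day; see [14], Section 2.8) Let $K\subset X$ be weakly compact. Every sequence in $K$ has a weak limit point in $K$. Moreover, every point in the weak closure of a set $S\subseteq K$ is the weak limit of a sequence in $S$.

The second assertion is also implicit in the earlier proof. The theorem of [7] is formulated with filters, and this assertion is what allows one to apply it under sequential assumptions (see [4], [11]).

## 3 Sums of bifunctions on a weakly compact set

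The following statement is Proposition 3 in [3]. We prove it directly.

**Proposition 1.** Let $K\subset X$ be nonempty, convex and weakly compact. Let $f,g:K\times K\to\mathbb R$ vanish on the diagonal and be convex in the second variable. Assume that

i. $f$ is B-pseudomonotone, and each $f(\cdot,y)$ is upper semicontinuous on $K\cap Z$ for every finite dimensional subspace $Z$ of $X$;

ii. each $g(\cdot,y)$ is weakly sequentially upper semicontinuous.

Then some $x\in K$ satisfies $f(x,y)+g(x,y)\ge0$ for all $y\in K$.

*Proof.* Put $F=f+g$ and, for a finite nonempty set $A\subseteq K$,

$$S(A)=\{u\in K:\ F(u,a)\ge0\ \text{ for all }a\in A\}.$$

The sets $M_a=\{u\in\operatorname{co}A: F(u,a)\ge0\}$ are closed by i. and ii. If $u=\sum_{a\in B}\lambda_a a$ is a convex combination of points of $B\subseteq A$, then $0=F(u,u)\le\sum_{a\in B}\lambda_aF(u,a)$, so $u\in M_a$ for some $a\in B$. Hence $S(A)\neq\emptyset$ by Theorem 1. Since $S(A)\cap S(A')=S(A\cup A')$ and $K$ is weakly compact, the weak closures of all the sets $S(A)$ have a common point $x\in K$.

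Fix $y\in K$. By Theorem 2 there are $u_n\in S(\{x,y\})$ with $u_n\rightharpoonup x$. For $w\in\{x,y\}$ we have $f(u_n,w)\ge-g(u_n,w)$, so ii. gives

$$\liminf_{n\to\infty}f(u_n,w)\ge-g(x,w).\tag{1}$$

For $w=x$ the right-hand side is zero. Thus B-pseudomonotonicity applies, and (1) with $w=y$ yields $f(x,y)\ge\limsup_n f(u_n,y)\ge-g(x,y)$. □

## 4 Existence for quasi equilibrium problems via penalization

Let $\Phi:C\rightrightarrows C$ have nonempty, closed and convex values. Let $P:C\times C\to[0,+\infty)$ be a *penalty* for $\Phi$, that is,

$$P(x,y)=0\iff y\in\Phi(x).$$

Let $\mu:X\to\mathbb R$ be convex, continuous and *coercive* on $C$, meaning that all the sets $\{x\in C:\mu(x)\le\rho\}$ are bounded. For a bifunction $f:C\times C\to\mathbb R$ and an integer $k\ge1$, set

$$F_k(x,y)=f(x,y)+k\big(P(x,y)-P(x,x)\big)+\frac1k\big(\mu(y)-\mu(x)\big).\tag{2}$$

The penalized and regularized problem asks for $x\in C$ such that

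$$F_k(x,y)\ge0,\quad\forall y\in C.\tag{$\mathrm{EP}'_k$}$$

As in [3], the same function $\mu$ enters the coercivity condition:

**(C′)** There is $r>0$ such that, for every $x\in C$ with $\mu(x)>r$, some $z\in C$ satisfies

$$P(x,z)\le P(x,x),\qquad f(x,z)\le0,\qquad\mu(z)\le\mu(x),$$

with at least one of the last two inequalities strict.

**Theorem 3.** ([3], Theorem 4) Let $X$ be reflexive, and let $C,\Phi,P,\mu$ be as above. Assume **(C′)** and the following:

i. $f$ is B-pseudomonotone and vanishes on the diagonal;

ii. there is $h:C\to(0,+\infty)$, bounded on bounded sets, such that $|f(z,y)-f(z,x)|\le h(z)\|y-x\|$ for all $x,y,z\in C$;

iii. $f$ and $P$ are convex in the second variable;

iv. $x\mapsto P(x,x)$ is weakly sequentially lower semicontinuous;

v. each $f(\cdot,y)$ is upper semicontinuous on $C\cap Z$ for every finite dimensional subspace $Z$ of $X$, and each $P(\cdot,y)$ is weakly sequentially upper semicontinuous;

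vi. $\Phi$ is weakly lower semicontinuous.

Then $(\mathrm{EP}'_k)$ has a solution for every $k$. If $x_k$ is any solution of $(\mathrm{EP}'_k)$, $k\ge1$, then $\{x_k\}$ has weak limit points, and each of them solves (QEP).

*Proof.* For $x$ and $z$ as in **(C′)**, the three terms of $F_k(x,z)$ in (2) are nonpositive and at least one is negative. Hence, for every $k$,

$$x\in C,\ \mu(x)>r\quad\Longrightarrow\quad F_k(x,z)<0\ \text{ for some }z\in C\text{ with }\mu(z)\le\mu(x).\tag{3}$$

Fix $\rho>r$ such that $K=\{x\in C:\mu(x)\le\rho\}$ is nonempty. This set is closed, convex and bounded, hence weakly compact. Being convex and continuous, $\mu$ is weakly lower semicontinuous. In particular $m=\inf_K\mu$ is finite, and so is $L=\sup_Kh$ by ii.

*Solvability.* The bifunction $g=F_k-f$ vanishes on the diagonal and is convex in the second variable. It is weakly sequentially upper semicontinuous in the first, by iv., v. and the weak lower semicontinuity of $\mu$. Proposition 1 therefore gives $x\in K$ with $F_k(x,\cdot)\ge0$ on $K$.

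We must have $\mu(x)\le r$, since otherwise (3) would give $z\in K$ with $F_k(x,z)<0$. As $r<\rho$, for any $y\in C$ the point $(1-t)x+ty$ lies in $K$ when $t\in(0,1)$ is small. By convexity,

$$0\le F_k\big(x,(1-t)x+ty\big)\le tF_k(x,y).$$

Thus $x$ solves $(\mathrm{EP}'_k)$.

*Convergence.* Let $x_k$ be any solution of $(\mathrm{EP}'_k)$. By (3) every $x_k$ lies in $K$, so weak limit points exist. Let $\overline x$ be one of them. All limits below are taken along a subsequence on which $x_k\rightharpoonup\overline x$.

Given $y\in\Phi(\overline x)$, use vi. to choose $y_k\in\Phi(x_k)$ with $y_k\to y$. Since $P(x_k,y_k)=0$, the inequality $F_k(x_k,y_k)\ge0$ and ii. give

$$0\le kP(x_k,x_k)\le f(x_k,y)+\varepsilon_k,\qquad\text{where }\ \varepsilon_k=L\|y_k-y\|+\frac{\mu(y_k)-m}{k}\to0.\tag{4}$$

Such a $y$ exists because $\Phi(\overline x)\ne\emptyset$, and $f(x_k,y)\le L\|y-x_k\|$ is bounded above. So (4) forces $P(x_k,x_k)\to0$. By iv. we get $P(\overline x,\overline x)=0$, that is, $\overline x\in\Phi(\overline x)$.

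Inequality (4) also shows that $\liminf_kf(x_k,y)\ge0$ for every $y\in\Phi(\overline x)$, and in particular for $y=\overline x$. By B-pseudomonotonicity,

$$f(\overline x,y)\ge\limsup_k f(x_k,y)\ge0,\quad\forall y\in\Phi(\overline x).$$

Hence $\overline x$ solves (QEP). □

**Remark 1.** Reflexivity was used only to make $K$ weakly compact. If $C$ is weakly compact in an arbitrary Banach space, take $\mu=0$. Then **(C′)** is vacuous, $K=C$, and the regularizing term disappears. The same proof therefore gives the weakly compact version of the result, Theorem 3 in [3].

**Remark 2.** The condition on $f$ in v. follows from i. and ii., and so can be omitted. Indeed, if $u_n\to u$ in $C$, then $|f(u_n,u)|\le h(u_n)\|u-u_n\|\to0$. B-pseudomonotonicity then gives $\limsup_nf(u_n,y)\le f(u,y)$ for every $y\in C$. This is the bifunction form of the usual argument that bounded pseudomonotone operators are demicontinuous (see [11], Lemma 2.6).

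**Remark 3.** Under the assumptions of Theorem 3, the constraint violation satisfies $P(x_k,x_k)=o(1/k)$. Along a subsequence with $x_k\rightharpoonup\overline x$, inequality (4) with $y=\overline x$ and the last display of the proof give

$$\limsup_k\,kP(x_k,x_k)\le\limsup_kf(x_k,\overline x)\le f(\overline x,\overline x)=0.$$

Every subsequence of $\{x_k\}$ has a weakly convergent subsequence, so the estimate holds for the whole sequence.
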